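# A Short Proof of the Facet Theorem for Static Probabilistic Lot-Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Liu and Küçükyavuz that their inequalities for the static probabilistic lot-sizing problem are valid and, under four conditions, facet-defining. We read the scenario term of such an inequality as an initial stock. This separates the lot-sizing structure from the chance constraint and reduces the theorem to a statement about single periods, which a telescoping sum settles. The proof needs no dimension count and no check of affine independence. It also gives a necessary and sufficient facet criterion, and shows that one of the four conditions can be dropped unless the inequality covers the whole horizon.

*Keywords:* lot sizing; chance constraints; mixing inequalities; facets

## 1. Introduction

This paper concerns the facets of the static probabilistic lot-sizing (SPLS) problem. In SPLS, setups and production quantities for a finite horizon are fixed before any demand is observed. The plan must meet all demands on time with probability at least $1-\epsilon$, and demand is described by finitely many scenarios.

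The deterministic uncapacitated problem goes back to Wagner and Whitin (1958). Barany et al. (1984) describe its convex hull by the $(\ell,S)$ inequalities, and Guan et al. (2006) carry these inequalities over to scenario trees. Beraldi and Ruszczyński (2002) study lot-sizing under a joint chance constraint.

Each row of such a constraint gives a mixing set, for which Atamtürk et al. (2000) and Günlük and Pochet (2001) derive the star, or mixing, inequalities. Luedtke et al. (2010) strengthen them using the bound on the number of violated scenarios. Küçükyavuz (2012) and Abdi and Fukasawa (2016) find further facets.

Liu and Küçükyavuz (2018) merge the $(\ell,S)$ and mixing inequalities into one class for SPLS. Their main polyhedral result is that these inequalities are valid, and facet-defining under four conditions. For $n$ periods and $m$ scenarios, their facet proof lists $2n+m-1$ tight points by means of ten formulas, and leaves the check of affine independence to the reader. Zhang et al. (2019) study a two-stage variant, and Zhang et al. (2023) generalize the $(\ell,S)$ inequalities within an extended formulation. We know of no other proof of the facet theorem.

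We reprove the theorem under its original hypotheses. After fixing the model (Section 2) and stating the theorem (Section 3.1), we split the argument into two independent parts. The first (Section 3.2) uses a single family of production plans and allows arbitrary scenario coefficients. The second (Section 3.3) checks the coefficients of Liu and Küçükyavuz one period at a time, and involves no production or setup variables. Appendix A shows that the criterion linking the two parts is also necessary. The appendix is not needed for the theorem.

## 2. Problem Formulation

Write $[a]=\{1,\dots,a\}$, and let $e_i$ denote a unit vector. Let $N=[n]$ be the set of periods and $\Omega=[m]$ the set of equally likely scenarios. Scenario $j$ has demand $d_{ji}\ge0$ in period $i$ and cumulative demand $D_{ji}=d_{j1}+\dots+d_{ji}$, with $D_{j0}=0$. Put
$$M_i=\max_{j\in\Omega}\,(D_{jn}-D_{j,i-1}),\qquad \delta=\min_{j\in\Omega,\,i\in N}d_{ji},\qquad k=\lfloor m\epsilon\rfloor<m .$$

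The variables $x_i$ and $y_i$ are the setup and the production in period $i$. Setting $z_j=1$ allows scenario $j$ to be violated. Let
$$Z=\Big\{z\in\{0,1\}^m:\sum_{j\in\Omega} z_j\le k\Big\},\qquad q_i(z)=\max\{D_{ji}:z_j=0\}.$$
The demand constraints are $y_1+\dots+y_i\ge D_{ji}(1-z_j)$ for $i\in N$ and $j\in\Omega$. Hence the feasible set is
$$P=\Big\{(x,y,z)\in\{0,1\}^n\times\mathbb R^n_+\times Z:\ \sum_{p=1}^i y_p\ge q_i(z),\ \ y_i\le M_ix_i,\ \ i\in N\Big\}.$$
For fixed $z$, this is a deterministic lot-sizing set with cumulative demands $q_i(z)$, a view also taken by Zhang et al. (2019). For all $i\in N$ and $z\in Z$,
$$q_{i-1}(z)+\delta\ \le\ q_i(z)\ \le\ q_n(z)\ \le\ q_{i-1}(z)+M_i, \tag{1}$$
because the cumulative demands of each scenario satisfy the same inequalities. In particular, $\delta\le M_i$ and $q_n(z)\le M_1$. If $\delta>0$, then $x_1=1$ on $P$.

## 3. Valid Inequalities

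Throughout, fix $\ell\in N$ and $S\subseteq[\ell]$, and put
$$\bar S=[\ell]\setminus S,\qquad R=\{i-1:i\in\bar S\}\cup\{\ell\}.$$
For a vector $\alpha\in\mathbb R^m$ and numbers $H_r$, $r\in R$, we consider the inequality
$$\sum_{i\in S}y_i+\sum_{i\in\bar S}(H_\ell-H_{i-1})\,x_i+\alpha^\top z\ \ge\ H_\ell. \tag{2}$$
It has the form of a deterministic $(\ell,S)$ inequality with cumulative demands $H_r$ and initial stock $\alpha^\top z$. Let $g(x,y,z)$ be its left-hand side, and let $F$ be the set of points of $P$ at which $g=H_\ell$.

### 3.1 Existing Studies

Liu and Küçükyavuz choose the coefficients as follows. For each $r\in R\setminus\{0\}$, list the scenarios as $\sigma_{r(1)},\dots,\sigma_{r(m)}$ in nonincreasing order of $D_{jr}$, and let $T_r^*$ consist of the first $k$. Choose a possibly empty subset
$$T_r=\{t_{r(1)},\dots,t_{r(a_r)}\}\subseteq T^*_r,$$
also listed in nonincreasing order of $D_{jr}$, and put $t_{r(a_r+1)}=\sigma_{r(k+1)}$. For period $\ell$, it is required that $t_{\ell(1)}=\sigma_{\ell(1)}$. Write $u_{r(p)}=D_{t_{r(p)},\,r}$, and set $H_0=0$ and
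$$H_r=u_{r(1)},\qquad \alpha_j=\max\big\{u_{r(p)}-u_{r(p+1)}:\ r\in R\setminus\{0\},\ p\in[a_r],\ t_{r(p)}=j\big\}, \tag{3}$$
where $\alpha_j=0$ if $j$ lies in no $T_r$.

**Theorem 3.1** (Liu and Küçükyavuz, 2018, Propositions 3.2 and 3.3). *With the coefficients (3), inequality (2) is valid for $P$. It defines a facet of $\operatorname{conv}(P)$ if*

- *(i) $1\in S$ and $\bar S\ne\emptyset$;*
- *(ii) $T_r\cap T_s^*=\emptyset$ for all distinct $r,s\in R$;*
- *(iii) $H_\ell-u_{r(a_r+1)}<M_{r+1}$ for all $r\in R\setminus\{\ell\}$;*
- *(iv) all demands are positive, that is, $\delta>0$.*

The only outside fact that we use is the standard indirect test for facets (Nemhauser and Wolsey, 1988, Chapter I.4). Suppose that (2) is valid and $\emptyset\ne F\ne P$. Then (2) defines a facet of the polytope $\operatorname{conv}(P)$ if and only if every linear function that is constant on $F$ agrees on $P$ with a multiple of $g$ plus a constant.

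### 3.2 Reduction to Single Periods

In this subsection, the coefficients need not come from (3). Call them *admissible* if
$$H_r\le H_\ell\quad\text{and}\quad q_r(z)+\alpha^\top z\ge H_r\qquad\text{for all } r\in R,\ z\in Z.$$
For $r\in R$, let
$$Z_r=\{z\in Z:\ q_r(z)+\alpha^\top z=H_r\}.$$
Validity follows from the classical first-setup argument for $(\ell,S)$ inequalities, which Liu and Küçükyavuz also use.

**Proposition 3.1.** *For admissible coefficients, inequality (2) is valid for $P$.*

*Proof.* Given a point of $P$, let $r+1$ be the first period of $\bar S$ with a setup, and let $r=\ell$ if there is none. Then $y_i=0$ for all $i\in\bar S$ with $i\le r$, so
$$g-H_\ell=\Big(\sum_{i\le r}y_i+\alpha^\top z-H_r\Big)+\sum_{i\in S,\ i>r}y_i+\sum_{i\in\bar S,\ i>r+1}(H_\ell-H_{i-1})\,x_i. \tag{4}$$
All three terms are nonnegative, by admissibility and $\sum_{i\le r}y_i\ge q_r(z)$. ∎

Next we express the facet property in terms of the sets $Z_r$.

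**Proposition 3.2.** *Assume (i) and (iv). Let the coefficients be admissible, with $Z_r\neq\emptyset$ for all $r\in R$. Then (2) defines a facet of $\operatorname{conv}(P)$ if*

- *(A) for each $r\in R\setminus\{\ell\}$, some $z\in Z_r$ satisfies $q_\ell(z)-q_r(z)<M_{r+1}$;*
- *(B) every linear function of $z$ that is constant on each set $Z_r$, $r\in R$, is constant on $Z$.*

*Proof.* Terms with period index $n+1$ are read as zero. By (i), we have $0\notin R$ and $R\ne\{\ell\}$. For $r\in R$ and $z\in Z_r$, consider the plan that produces only in periods $1$ and $r+1$:
$$v(r,z)=\big(e_1+e_{r+1},\ \ q_r(z)\,e_1+M_{r+1}\,e_{r+1},\ \ z\big).$$
It is feasible by (1). It lies in $F$, because there $g=q_r(z)+(H_\ell-H_r)+\alpha^\top z=H_\ell$. If $r<\ell$, then (1) allows us to raise $y_1$ by $\delta$, which increases $g$. Thus $\emptyset\ne F\ne P$.

Let $\phi=\lambda^\top x+\mu^\top y+\nu^\top z$ be constant on $F$. After subtracting $\mu_1g$, we may assume that $\mu_1=0$. It suffices to show that $\phi$ is now constant on $P$.

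*Step 1: $\lambda_i=\mu_i=0$ for $i\notin\bar S\cup\{1\}$.* Start from a plan $v(r,z)$, taking $r=\ell$ if $i\in S$, and $r<\ell$ if $i>\ell$. In this plan, $x_i=y_i=0$. Setting $x_i=1$ keeps the point in $F$, so $\lambda_i=0$. Next set $y_i=\delta$ and, if $i\in S$, lower $y_1$ by $\delta$. The latter is feasible because $q_\ell(z)-\delta\ge q_{i-1}(z)$. The point is still in $F$, so $\mu_i=0$.

*Step 2: $\mu_i=0$ for $i\in\bar S$.* Start from $v(r,z)$ with $r=i-1$ and $z$ as in (A). If $\ell<n$, set $x_{\ell+1}=1$ and $y_{\ell+1}=M_{\ell+1}$. By (1), the point stays in $F$ as $y_i$ ranges over the interval $[\,q_\ell(z)-q_r(z),\,M_i\,]$. This interval has positive length, so $\mu_i=0$.

*Step 3: the remaining coefficients.* We now have $\mu=0$, so
$$\phi(v(r,z))=\lambda_1+\lambda_{r+1}+\nu^\top z .$$
This value is the same for all $r\in R$ and $z\in Z_r$. Hence $\nu^\top z$ is constant on each $Z_r$, and by (B) it is constant on $Z$. It follows that $\lambda_{r+1}=\lambda_{\ell+1}=0$ for all $r\in R$. Therefore $\phi=\lambda_1x_1+\nu^\top z$, which is constant on $P$. ∎

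### 3.3 Proof of the Theorem

It remains to check the coefficients (3). The first part of the proof is the usual telescoping argument for mixing inequalities (Günlük and Pochet, 2001; Luedtke et al., 2010).

*Proof of Theorem 3.1.* We have $\alpha\ge0$ and $H_r\le\max_jD_{j\ell}=H_\ell$ for all $r\in R$. In particular, admissibility is trivial for $r=0$. Fix $r\in R\setminus\{0\}$, and write $a,t_p,u_p$ for $a_r,t_{r(p)},u_{r(p)}$.

Given $z\in Z$, let $p$ be the least index in $[a]$ with $z_{t_p}=0$, and let $p=a+1$ if there is none. Then $q_r(z)\ge u_p$. For $p=a+1$, this holds because $z$ vanishes on at least one of $\sigma_{r(1)},\dots,\sigma_{r(k+1)}$. Also,
$$\alpha^\top z\ge(u_1-u_2)+\dots+(u_{p-1}-u_p)=H_r-u_p.$$
So the coefficients are admissible, and (2) is valid by Proposition 3.1.

Now assume (i)–(iv). By (ii), we have $\alpha_{t_p}=u_p-u_{p+1}$ for $p\in[a]$, and $\alpha$ vanishes on $T_r^*\setminus T_r$. For $p\in[a+1]$, let
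$$z^p=\text{the indicator vector of }\ T_r^*\setminus\{t_p,\dots,t_a\}.$$
Then $q_r(z^p)=u_p$ and $\alpha^\top z^p=H_r-u_p$, so $z^p\in Z_r$. Since $q_\ell\le H_\ell$ on $Z$, condition (iii) gives (A) with $z=z^{a+1}$.

Condition (B) is trivial if $k=0$, so let $k\ge1$. Suppose that $\nu^\top z$ is constant on each $Z_r$. Since $z^{p+1}-z^p=e_{t_p}$, the vector $\nu$ vanishes on every $T_r$. If $j$ lies in no $T_r$, then $\alpha_j=0$ and $j\ne\sigma_{\ell(1)}$. Hence both $0$ and $e_j$ lie in $Z_\ell$, and $\nu_j=0$. Thus $\nu=0$, so (B) holds and Proposition 3.2 applies. ∎

**Example 3.1.** The running example of Liu and Küçükyavuz has $n=\ell=k=2$ and $m=5$. The cumulative demands are $(6,3,1,2,4)$ in period 1 and $(7,9,11,10,9)$ in period 2. The choice $S=\{1\}$, $T_1=\{1,5\}$, $T_2=\{3,4\}$ gives
$$y_1+5x_2+(2z_1+z_3+z_4+z_5)\ge11 .$$
Here $Z_1\supseteq\{0,\,e_1,\,e_1+e_5\}$ and $Z_2\supseteq\{0,\,e_2,\,e_3,\,e_3+e_4\}$. Every unit vector is a difference of two members of one of these sets, which gives (B). Condition (A) holds at $z=0$, since $11-6<10=M_2$.

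**Remark 3.1.** The plans $v(r,z)$ and their perturbations are of the same kind as the points listed by Liu and Küçükyavuz. Nested scenario sets and the pair $0,e_j$ appear in their proof and in that of Luedtke et al. (2010). The simplification has two sources. First, the production plans are handled once, for arbitrary $\alpha$. Second, the scenarios in $T_r^*\setminus T_r$, whose coefficients are zero, stay switched on along the whole chain $z^1,\dots,z^{a+1}$. Consecutive members then differ in one coordinate, so no ranks have to be tracked and no linear system has to be solved.

**Remark 3.2.** If $\ell<n$ and $\delta>0$, then (1) gives
$$q_\ell(z)-q_r(z)<q_n(z)-q_r(z)\le M_{r+1}\qquad\text{for all } z\in Z.$$
Condition (iii) was used only to obtain (A), so it can be deleted from Theorem 3.1 whenever $\ell<n$.

**Remark 3.3.** Section 3.2 uses only that $Z$ is a nonempty set of binary vectors that excludes the all-ones vector. It therefore covers unequal scenario probabilities. Moreover, for any $\alpha$, the choice $H_r=\min_{z\in Z}\,(q_r(z)+\alpha^\top z)$ is admissible and makes every $Z_r$ nonempty.

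Suppose that, for one $s\in R$, the inequality $w+\alpha^\top z\ge H_s$ defines a facet of the convex hull of the mixing set $\{(w,z)\in\mathbb R\times Z:w\ge q_s(z)\}$. Then $Z_s$ and $Z$ have the same affine hull, so (B) holds. Hence, under (i), (iv) and $\ell<n$, every such single-period facet yields a facet (2) of $\operatorname{conv}(P)$.

## Appendix A. Necessity of the criterion

Here we show that the reduction in Section 3.2 loses nothing. Condition (B) parallels the known correspondence between facets of a Cayley embedding and facets of a Minkowski sum (see, e.g., Qu and Lee, 2026), although we do not use that correspondence.

**Proposition A.1.** *Assume (i) and (iv). Let the coefficients be admissible, with $Z_r\ne\emptyset$ for all $r\in R$. If (2) defines a facet of $\operatorname{conv}(P)$, then (A) and (B) hold.*

*Proof.* For $r\in R\setminus\{\ell\}$ and $z\in Z_\ell$, we have
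$$H_r\le q_r(z)+\alpha^\top z<q_\ell(z)+\alpha^\top z=H_\ell.$$
Take a point of $F$, with $r$ as in (4). All three terms of (4) vanish. Hence $z\in Z_r$ and $\sum_{i\le r}y_i=q_r(z)$. Also, no period of $\bar S\setminus\{r+1\}$ has a setup, and $y_i=0$ for $r+1<i\le\ell$.

Let $\phi$ be a linear function that is constant on $F$ and has no $y_1$ term. Since (2) defines a facet, $\phi-\theta g$ is constant on $P$ for some $\theta$. The proof of Proposition 3.2 exhibits, without using (A) or (B), two points of $P$ that differ only in $y_1$. So $\theta=0$, and $\phi$ is constant on $P$. We apply this twice, using the points $(\mathbf 1,M_1e_1,z)$, which lie in $P$ for all $z\in Z$.

Suppose that (A) fails for $r$, and let $i=r+1$. Every point of $F$ with $x_i=1$ then has $y_i\ge q_\ell(z)-q_r(z)\ge M_i$. So $y_i-M_ix_i$ vanishes on $F$, and hence on $P$. But it equals $-M_i<0$ at $(\mathbf 1,M_1e_1,z)$, a contradiction.

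For (B), suppose that $\nu^\top z=\gamma_r$ on $Z_r$ for each $r\in R$. The function
$$\nu^\top z+\sum_{i\in\bar S}(\gamma_\ell-\gamma_{i-1})\,x_i$$
equals $\gamma_\ell$ on $F$, and hence on $P$. Evaluating it at the points $(\mathbf 1,M_1e_1,z)$ shows that $\nu^\top z$ is constant on $Z$. ∎
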